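# BROADCAST VOLUME: HOW MUCH LARGER THAN ITS PROMPT A KV CACHE MUST BE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A KV cache is a function of the prompt, so counting the information it must retain can never force it to exceed the prompt. We prove that limited read bandwidth does force this, by an unbounded factor and at any depth. The *broadcast volume* $\nu$ of a model is the number of context-dependent bits it writes to its global caches, divided by the number of bits in the prompt. We study a path-sum task on $n$ tokens, with read bandwidth $R$ measured in units of the token size. If the caches grow evenly along the prompt, the least volume is $\Theta(\log n/\log R)$ for $\log^5 n\le R\le n^{c}$, however the layers share, narrow, quantize or merge their entries. Constant volume therefore needs polynomial bandwidth, with an exponent independent of depth. Storing every $r$-th layer and recomputing the rest is optimal up to a constant factor in volume. If each token may choose how much to write to each of $\beta\ge2$ generations, the volume is still $\Omega(\log n/(\log R\log\beta))$. Below an absolute constant volume, bandwidth $n^{7/8-o(1)}$ is needed even with feedback from upper layers. The bounds are unconditional, hold on random prompts and allow arbitrary token-wise maps. They concern append-only caches, with windows and recurrent states of at most $\sqrt n$ bits ($n^{o(1)}$ for the last bound), and their constants are large.

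## 1 INTRODUCTION

A text token carries about 17 bits. Llama-3-70B stores 327,680 bytes of keys and values for it (Singh, 2026). Much architecture design aims to close this gap. Heads share entries (Ainslie et al., 2023), entries become short latents (DeepSeek-AI, 2024), layers share caches (Brandon et al., 2024; Sun et al., 2024), neighbouring positions are merged (DeepSeek-AI, 2026), and tokens skip layers (Raposo et al., 2024).

How far can this go? A model that kept only the tokens would lose no information. The rest of the cache saves work for later readers, so a lower bound above the size of the prompt must limit the readers.

Anonymous (2026) provides a model for such limits. It measures the *read bandwidth* of a transformer and counts its KV generations, and it shows that one generation cannot compute a join at small bandwidth. The number of generations does not determine memory, however. A deep model may spread a small cache over thousands of generations, each narrow or rarely written. We bound the bits themselves.

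**Contributions.** All results concern one task, the path sum of Section 2.

1. **The trade-off between cache size and bandwidth** (Theorems 3.1 and 3.2). For caches that grow evenly, volume $\Theta(\log n/\log R)$ is necessary and sufficient at bandwidth $R$. At polylogarithmic bandwidth the cache must be $\Omega(\log n/\log\log n)$ times the prompt.
2. **Routing does not make the cache linear** (Theorem 4.1). Letting the budget depend on the layer, the position and the input weakens the bound by at most a factor $\log\beta$.
3. **Feedback does not rescue a small cache** (Theorem 4.2). Below a constant volume, every append-only cache needs bandwidth $n^{7/8-o(1)}$.

One argument gives all three lower bounds. It removes a whole group of generations at once, however many they are, provided that together they write few bits.

**Related work.** Lower bounds on KV-cache size (Haris & Onak, 2025; Chen et al., 2026) take the keys and values as input and show that they cannot be summarized. Such bounds do not exceed the size of that input. Wang (2026) trades depth against the number of retained positions, and Qasim et al. (2026) study recomputation in practice.

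Chen et al. (2025) prove that $L$ layers need size $n^{2^{-4L}}$ for function composition, for $L\le\tilde O(\log\log n)$. Anonymous (2026) extends this to shared caches. That paper and Xie et al. (2026) prove linear bandwidth bounds for a single generation. A depth bound yields a memory bound only if every layer is charged a minimum number of bits at every position. To our knowledge, ours are the first unconditional bounds that exceed the prompt size without such a charge.

Several ingredients are borrowed. Blocks of geometrically growing length come from the chronogram method (Fredman & Saks, 1989). Removing an unknown function by Cauchy–Schwarz follows Babai et al. (1992). Cache bits play the role of the advice in Pătraşcu's (2010) multiphase game. For unrestricted dynamic data structures the known bounds are polylogarithmic (see Ko, 2026), and we do not improve them. Our task is a stack of expanders. Space bounds for such graphs are known for pebbling and with random oracles (Paul et al., 1977; Ren & Devadas, 2016), whereas our stored bits need not be node values and there is no oracle. The upper bound is checkpointing (Griewank, 1992).

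## 2 TRANSFORMERS AND THEIR CACHES

Logarithms are base 2. We use the *typed KV-sharing transformers* of Anonymous (2026, Definitions 2.1–2.4), with all optional features, and recall what we need.

There are $L$ causal layers with arbitrary position-dependent token-wise maps. Numbers have precision $p$ and $2p$-bit codes, a hidden state has an $s$-bit code, and attention sums are exact. A layer may use a window of $w$ positions. It may also attend globally to keys and values computed from the states of an earlier layer, its *source*. The $\beta$ distinct sources are the *generations*. A global entry, or a block of entries in a candidate pool, depends on at most $c_{\max}$ consecutive positions.

A *fresh-read* layer is dense or makes a new top-$k$ selection, possibly with a pool. Other global layers re-rank or reuse what a fresh read of the same generation fetched. One side's share of a fresh read takes $B_\ell$ bits. For a dense layer with $H$ heads of dimension $d$,
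$$B_\ell=H(d+1)(4p+\lceil\log n\rceil+4).$$
For a sparse layer, $B_\ell$ is the length of its top-$k$ list and pool, with positions, scores and source states. The read bandwidth is $\mathrm{RB}(M)=\sum_\ell B_\ell$.

Our lower bounds use only the following properties.

**Definition 2.1 (Cache machine).** A *cache machine* for prompts in $\Sigma^n$ has $\beta\ge1$ generations, bandwidth $B$ and overhead $\Lambda\ge\beta$. To each prefix $X$ it attaches an output bit, a *carry* $\Gamma(X)\in\{0,1\}^\Lambda$, one binary tape per generation, and an answer $\mathrm{ans}(X,q)$ to every query $q$.

Tapes are append-only. We write $\mathrm{app}_g(X,Z)$ for the string appended to tape $g$ while $Z$ is read after $X$. The queries form a prefix-free set of strings. Each belongs to one generation and fixes the length of its answer, and its *cost* is the sum of the two lengths.

For every $X$ and nonempty $Z$, a party that knows $|X|$, $Z$ and $\Gamma(X)$ can compute:

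- **(R)** $\mathrm{ans}(XZ,q)$ from $q$, $\mathrm{ans}(X,q)$ and $\mathrm{app}_g(X,Z)$, where $g$ is the generation of $q$;
- **(O)** the output on $XZ$, by adaptive queries to $X$ of total cost at most $B(|Z|+\Lambda)$.

The machine is *layered* if, for every $g$, that party can also compute:

- **(L)** $\mathrm{app}_1(X,Z),\dots,\mathrm{app}_g(X,Z)$, by adaptive queries to generations below $g$ of $X$, of total cost at most $B|Z|$.

Reads see the raw tokens for free. The slack in (O) permits up to $\Lambda$ scratch tokens before an answer.

**Definition 2.2 (Broadcast volume).** Let $\nu_g(x)$ be the final length of tape $g$ on prompt $x$, divided by $n\log|\Sigma|$. The *broadcast volume* is $\nu=\max_x\sum_g\nu_g(x)$. The machine is *uniform* if $\nu_g(x)=\nu_g$ does not depend on $x$ and
$$|\mathrm{app}_g(X,Z)|\le4\nu_g|Z|\log|\Sigma|\qquad\text{whenever }|Z|\ge\Lambda.$$

A *cache format* for a typed transformer tells each position what to append to each tape. The string may depend on the position and on the tokens and source states of the last $c_{\max}$ positions. We require that the keys, values and indexer keys of the entries ending in an interval can be recovered. The recovery may use the interval's location, tokens and appended string, and the tokens and source states of the $c_{\max}-1$ positions before it. Storing the entries is a format. So is storing latents that determine them, or storing only the unmasked entries together with their positions.

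**Lemma 2.3 (Transformers are layered machines).** *A typed transformer with $L\le n$, $\beta\ge1$ and any cache format is a layered cache machine with*
$$B=3\,\mathrm{RB}(M),\qquad \Lambda=\beta+(w+c_{\max}-2)\big((L+1)s+\lceil\log|\Sigma|\rceil\big).$$
*It is uniform if it stores a fixed number of bits per entry.*

The proof is in Section A. The definition also covers recurrent layers, whose states go into the carry.

**Task.** Fix $\delta,t\ge1$ and put
$$K=256,\qquad M_i=K^i,\qquad n=4M_t,\qquad \mathbb F=\mathbb F_{2^\delta},\qquad\Sigma=\mathbb F^{16}.$$
A token has $16\delta$ bits. For each $i\in[t]$ fix $K$-to-one maps $\pi_{i,1},\dots,\pi_{i,16}:[M_i]\to[M_{i-1}]$ with the following expansion property; they exist by Lemma B.1.

**(E)** If $S\subseteq[M_{i-1}]$ and $|S|\ge M_{i-1}/4$, then at least $3M_i/4$ indices $b$ have $\pi_{i,k}(b)\in S$ for some $k$.

The *level-$i$ blocks* partition $[n]$ into intervals of length $M_i$. Write $I[a]$ for the $a$-th position of a block $I$. If $I$ has level $i-1$, let $I^+$ be the level-$i$ block immediately before the level-$i$ block containing $I$. Set $v_t(u)=1$ at every position $u$, and
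$$v_{i-1}(I[a])=\sum_{(b,k):\,\pi_{i,k}(b)=a}x_{I^+[b],k}\;v_i(I^+[b]),\tag{2.1}$$
with value $0$ if $I^+$ does not exist. Thus the tokens are edge weights in a fixed layered graph, and $v_0(j)$ sums the weights of the paths ending at $j$.

In the *path sum* $\mathsf{PS}$, the answer at position $j$ is the trace $\mathrm{Tr}\,v_0(j)\in\mathbb F_2$. A machine *solves* $\mathsf{PS}$ if it is correct with probability at least $2/3$ on a uniform prompt, at a uniform position of the last quarter.

Throughout, $N=n/(\Lambda\log^2n)$. The letters $C$ and $c$ denote positive absolute constants, independent of $\delta$.

## 3 RECOMPUTATION SAVES CACHE; MORE LAYERS DO NOT SAVE MORE

A model can evaluate (2.1) with one layer per level and cache every intermediate value. It can also cache only some levels and recompute the others.

**Theorem 3.1 (Checkpointing).** *For every $1\le L\le t$, a standard transformer with at most $L$ layers computes $\mathsf{PS}$ at every position of every prompt. It has a uniform cache with*
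$$\nu\le\frac{L-1}{16},\qquad \mathrm{RB}=O\big(L\,n^{3/(2L)}(\delta+\log n)\big).$$

*Proof idea.* Each layer advances $r=\lceil t/L\rceil$ levels. It fetches the $2^{O(r)}$ positions on which the new value depends and publishes that value alone (Section E). □

A cleverer model might store combinations of values from many levels, or divide its bits among far more than $t$ layers. Neither changes the trade-off.

**Theorem 3.2 (Volume is necessary at every depth).** *Every uniform layered cache machine that solves $\mathsf{PS}$ satisfies*
$$\log N\;\le\;C\Big(1+\sum_{g}\min\{1,\nu_g\}\Big)\log\Big(2+\frac B\delta\Big).$$
*In particular, $2+B/\delta\ge N^{1/(C(1+\nu))}$.*

*Proof idea.* The answer is obtained by pushing a vector through blocks of lengths $K^t,K^{t-1},\dots,1$. We walk back through these blocks. We maintain a procedure that queries the remaining prefix and is weakly correlated with a linear form of the current vector.

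To pass a block, the procedure needs the cache bits written there. It recomputes the bits of the low generations, which costs new queries to still lower generations. It guesses the bits of the top generations. Cauchy–Schwarz over the tokens of the block passed just before removes the condition that the guess is right. This is affordable if the top generations have small total volume.

Each step only doubles the queries to the top generations, while the blocks grow by a factor 256. After $O(\log(2+B/\delta))$ steps, the entire exchange with these generations is short enough to guess, and they drop out. Each such run disposes of a constant amount of volume, and it can include one generation of any size. If the generations are exhausted before the blocks, a procedure with no queries predicts a uniform value (Sections C and D). □

**Corollary 3.3 (The trade-off).** *Let $n$ be large and $\log^5n\le R\le n^c$. Among uniform typed transformers with $L\le n$, overhead at most $\sqrt n$ and $\mathrm{RB}\le R\delta$, the least volume needed to solve $\mathsf{PS}$ is*
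$$\Theta(\log n/\log R).$$

*Proof.* Lemma 2.3 and Theorem 3.2 give the lower bound. For the upper bound take $L=\lceil3\log n/\log R\rceil$ in Theorem 3.1. Then $\mathrm{RB}/\delta=O(\sqrt R\log^2n)\le R$. □

So, for $r$ above a constant multiple of $\log\log n$, shrinking the cache of the $t$-layer model $r$-fold costs a factor $2^{\Theta(r)}$ in bandwidth, up to $r=t$.

## 4 ROUTING AND FEEDBACK DO NOT REMOVE THE COST

A uniform cache reserves room at every position, whether or not it is used. A routed model can instead concentrate each generation on a few positions chosen from the input. To measure such caches, define
$$\varphi(y)=\begin{cases}y\ln(e/y)&0\le y\le1,\\1&y\ge1,\end{cases}\qquad\Phi=\max_x\sum_g\varphi(\nu_g(x)),$$
with $\varphi(0)=0$. The function $\varphi$ is concave and nondecreasing. Its tangent at $1/\beta$ is $1/\beta+y\ln\beta$, so
$$\Phi\le\min\{\beta,\;1+\nu\ln\beta\}.$$

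**Theorem 4.1 (Arbitrary allocation).** *Every layered cache machine that solves $\mathsf{PS}$ satisfies*
$$\log N\le C(1+\Phi)\log(2+B/\delta).$$

*Proof idea.* Reveal the answer position one digit at a time, and try to reserve a run of scales for the lowest remaining generations. The attempt succeeds with probability at least $1/2$. The bits of those generations may be concentrated on the failures, but concentration lowers the concave potential $\sum_g\varphi$. Either way the potential falls by a constant in expectation (Section D). □

Every generation of a typed transformer needs a fresh read, so $\beta\le\mathrm{RB}$. At polylogarithmic read bandwidth and overhead at most $\sqrt n$, *every* cache format therefore has volume $\Omega(\log n/(\log\log n)^2)$. This holds already for a fixed vocabulary of $2^{16}$ tokens.

In feedback models, low layers read what high layers wrote at earlier positions (Fan et al., 2020; Wu & Tu, 2024). Simulating one position at a time shows that they satisfy (R) and (O). They need not satisfy (L).

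**Theorem 4.2 (Small caches of any design).** *Every cache machine, layered or not, that solves $\mathsf{PS}$ with $\nu\le2^{-36}$ satisfies*
$$1+B/\delta\ge c\,N^{7/8}.$$

*Proof idea.* Treat all generations as one group, so that nothing is recomputed. Each step gains a factor 128 and uses a factor 256 in length (Section D). □

## 5 A VOLUME LEDGER FOR CACHE COMPRESSION

Table 1: How each way of shrinking a cache enters the bounds.

| Method | Effect in Section 2 | Lower bound |
|---|---|---|
| Sharing across layers | fewer generations | Theorem 3.2 |
| Shared heads, latents, quantization | smaller $\nu_g$ | Theorem 3.2 |
| Merging positions into one entry | smaller $\nu_g$ | Theorem 3.2 |
| Routing, variable-length entries | input-dependent lengths | Theorem 4.1 |
| Feedback caches | (L) may fail | Theorem 4.2, small $\nu$ only |
| Windows, recurrent layers | larger $\Lambda$ | all three, through $N$ |

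The first three methods are interchangeable in the bound $N^{1/(C(1+\nu))}$, which sees only the total number of bits. The sharper form of Theorem 3.2 also shows diminishing returns: a generation that already holds a token's worth of bits per position gains nothing in the bound from being widened.

Deployed text models typically have generations of that wide kind, and for them the bound reduces to $N^{\Omega(1/\beta)}$. The volume bound matters for designs that add generations while making each one narrower or sparser. We have not optimized the constants, and we make no claim at deployed context lengths.

## 6 DISCUSSION

Volume counts bits written. This equals memory when the cache is append-only, as in ordinary global attention. It does not bound peak memory under eviction. For $\mathsf{PS}$, a level-$i$ value can be discarded after $2K^i$ positions, which makes the peak linear in the prompt.

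Three questions remain open. Can the factor $\ln\beta$ in the routed bound be removed? Does every constant volume force polynomial bandwidth with feedback? Does some other task force superlinear peak memory?

**Takeaway.** On the path sum, with append-only caches:

- a cache within a constant factor of the prompt is too small for any layered model of polylogarithmic depth and bandwidth;
- with even growth, such a cache needs polynomial bandwidth at every depth;
- with even growth, checkpointing is the best compression up to a constant factor.

## REFERENCES

J. Ainslie et al. GQA: Training generalized multi-query Transformer models from multi-head checkpoints. *EMNLP*, 2023.

Anonymous. Read depth and broadcast depth: What sharing keys and values across layers costs a transformer. Submitted to ICLR 2027, 2026.

L. Babai, N. Nisan, and M. Szegedy. Multiparty protocols, pseudorandom generators for logspace, and time-space trade-offs. *JCSS*, 45(2), 1992.

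W. Brandon et al. Reducing Transformer key-value cache size with cross-layer attention. *NeurIPS*, 2024.

J. Y. Chen et al. Towards tight bounds for streaming attention. arXiv:2606.07205, 2026.

L. Chen, B. Peng, and H. Wu. Theoretical limitations of multi-layer Transformer. *FOCS*, 2025.

DeepSeek-AI. DeepSeek-V2. arXiv:2405.04434, 2024.

DeepSeek-AI. DeepSeek-V4.1-Flash: Pushing the limits of KV cache compression. arXiv:2609.19969, 2026.

A. Fan et al. Addressing some limitations of Transformers with feedback memory. arXiv:2002.09402, 2020.

M. Fredman and M. Saks. The cell probe complexity of dynamic data structures. *STOC*, 1989.

A. Griewank. Achieving logarithmic growth of temporal and spatial complexity in reverse automatic differentiation. *Optimization Methods and Software*, 1(1), 1992.

T. Haris and K. Onak. Compression barriers in autoregressive transformers. *COLT*, 2025.

Y. K. Ko. An $\Omega((\log n/\log\log n)^2)$ cell-probe lower bound for dynamic Boolean data structures. arXiv:2603.25914, 2026.

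M. Pătraşcu. Towards polynomial lower bounds for dynamic problems. *STOC*, 2010.

W. Paul, R. Tarjan, and J. Celoni. Space bounds for a game on graphs. *Mathematical Systems Theory*, 10, 1977.

K. U. Qasim et al. The residual stream is all you need: On the redundancy of the KV cache in Transformer inference. arXiv:2603.19664, 2026.

D. Raposo et al. Mixture-of-Depths. arXiv:2404.02258, 2024.

L. Ren and S. Devadas. Proof of space from stacked expanders. *TCC*, 2016.

T. Singh. The KV cache is the new memory wall. arXiv:2609.30854, 2026.

Y. Sun et al. You only cache once: Decoder-decoder architectures for language models. *NeurIPS*, 2024.

X. Wang. How much cache does reasoning need? arXiv:2604.17935, 2026.

H. Wu and K. Tu. Layer-condensed KV cache for efficient inference of large language models. *ACL*, 2024.

Q. Xie et al. Expressivity gains and frozen-KV bottlenecks in looped Transformers. arXiv:2612.12433, 2026.

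## A PROOF OF LEMMA 2.3

Number the sources $\sigma_1<\dots<\sigma_\beta$. The carry holds the tokens and all hidden states of the last $w+c_{\max}-2$ positions, padded to $\Lambda$ bits.

**Queries.** A query names a fresh-read layer $\ell$, in $\lceil\log n\rceil\le B_\ell$ bits, and belongs to that layer's generation.

- For a dense layer it also gives the query vectors, in $2pHd\le B_\ell$ bits. The answer consists of the exact numerators and denominators over the entries contained in the prefix.
- For a sparse layer it gives the reader's position and state, in $\lceil\log n\rceil+s\le B_\ell$ bits. The answer lists the top entries and pool blocks contained in the prefix, with positions and scores. For each listed entry it includes the keys, values and indexer keys used by $\ell$ and by the layers that re-rank or reuse its selection. These are functions of the entry's position and source states, so they have a code no longer than those states.

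Each answer has at most $B_\ell$ bits, so each query costs at most $3B_\ell$.

**Property (R).** The format and the carry determine all entries ending in $Z$. The carry also determines the earlier entries of a pool block that straddles the cut. We add their partial sums to the answer for $X$, or merge their lists with it.

**Properties (O) and (L).** Compute the states on $Z$ one layer at a time. The carry supplies the windows and entries that cross the cut. Each fresh read needs one query to $X$, and re-ranking and reuse need none. The cost is at most $3\,\mathrm{RB}(M)|Z|$. Running all layers gives (O). Stopping at layer $\sigma_g$ gives (L), because the layers up to $\sigma_g$ have sources below $\sigma_g$.

**Uniformity.** Suppose entries of span $a\le n$ take $b$ bits each. The whole prompt has at least $bn/(2a)$ such bits. An interval with $|Z|\ge\Lambda\ge a$ has at most $2b|Z|/a$. □

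## B PROPERTIES OF THE PATH SUM

**Lemma B.1.** *Maps satisfying (E) exist.*

*Proof.* Choose the 16 maps independently and uniformly among the $K$-to-one maps. If (E) fails, some $M_i/4$ indices are sent outside some admissible $S$ by all 16 maps. For fixed sets this has probability at most $(3/4)^{16M_i/4}<2^{-1.6M_i}$. There are at most $2^{M_i+M_{i-1}}$ pairs of sets. □

Fix a position $j$ in the last quarter. Let $Q_i(j)$ be the level-$i$ block containing $j$, and let $W_i(j)$ be its union with the preceding level-$i$ block. Put $I_0=\{j\}$ and $I_i=I_{i-1}^+$.

The level-$(i+1)$ block containing $I_i$ is one of the two blocks of $W_{i+1}(j)$. This is clear for $i=0$. For $i\ge1$, induction places $I_i$ at most two level-$i$ blocks before $Q_i(j)$, which gives the claim. In particular $I_0,\dots,I_t$ all exist.

Let $P_i$ be the prefix ending with $I_i$, and write $P_i=P_{i+1}Z_i$ for $i<t$. Then
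$$M_i\le|Z_i|\le M_{i+1},\quad\text{and all positions after }P_{i+1}\text{ up to }j\text{ lie in }W_{i+1}(j).\tag{B.1}$$

Let $\mathbf v_i\in\mathbb F^{M_i}$ list the values of $v_i$ on $I_i$. For $i<t$ it is a function of $P_{i+1}$. For $y\in\mathbb F^{M_{i-1}}$ and an assignment $z$ of tokens that includes those of $I_i$, define $y^z\in\mathbb F^{M_i}$ by
$$(y^z)_b=\sum_{k=1}^{16}x_{I_i[b],k}\;y_{\pi_{i,k}(b)}.$$
Equation (2.1) gives
$$\langle y,\mathbf v_{i-1}\rangle=\langle y^z,\mathbf v_i\rangle.\tag{B.2}$$
Call a vector *spread* if at least a quarter of its coordinates are nonzero.

**Lemma B.2.** *(a) If $y\in\mathbb F^{M_{i-1}}$ is spread and $z,z'$ are independent and uniform, then each of $y^z$ and $y^z+y^{z'}$ is spread except with probability $2^{-\delta M_i/20}$.*

*(b) For nonzero $y\in\mathbb F^{M_{t-1}}$, the value $\langle y,\mathbf v_{t-1}\rangle$ is uniform on $\mathbb F$.*

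*Proof.* (a) The two vectors have the same distribution, because $y^z$ is linear in $z$. By (E), some fixed $3M_i/4$ coordinates of $y^z$ are independent and uniform. If $y^z$ is not spread, more than two thirds of them vanish. The Chernoff bound gives probability at most $2^{-3M_i\kappa/4}$, where
$$\kappa=\mathrm{KL}\big(\tfrac23\,\big\|\,2^{-\delta}\big)=\tfrac{2\delta}3-H_2(\tfrac13)+\tfrac13\log\tfrac1{1-2^{-\delta}}.$$
Since $H_2(1/3)<0.92$, we have $\kappa>0.08$ for $\delta=1$ and $\kappa\ge0.2\delta$ for $\delta\ge2$.

(b) By (B.2) the value is $\sum_{b,k}x_{I_t[b],k}\,y_{\pi_{t,k}(b)}$. The maps are onto, so this is a nonzero linear form in the tokens. □

## C ELIMINATING GENERATIONS

Let $i_0$ be the least integer with $M_{i_0-1}\ge400\Lambda\log^2n$, and put
$$h=4+\big\lceil\tfrac17\log(1+B/\delta)\big\rceil.$$
These choices give
$$t-i_0\ge\tfrac18\log N-4,\qquad128^{h-1}\ge1600KB/\delta,\qquad h\le6\log(2+B/\delta).\tag{C.1}$$

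The *steps* are the integers $i_0\le i\le t-2$. The *profile* of a prompt at position $j$ is the table
$$m_{i,g}=\min\{|\mathrm{app}_g(P_{i+2},Z_{i+1})|,\ \delta n\},$$
indexed by steps and generations. It is a function of $P_{i_0+1}$. There are at most $(\delta n+1)^{\beta t}\le2^{\delta\Lambda\log^2n}$ profiles.

**Definition C.1 (Schedule).** A *schedule* for a profile partitions $[\beta]$ into intervals $G_1>G_2>\cdots$ and assigns them disjoint runs $J_1<J_2<\cdots$, each of $h$ consecutive steps. It must satisfy
$$\sum_{g\in G_a\setminus\{\min G_a\}}m_{i,g}\le\frac{\delta M_i}{200}\qquad\text{for all }a\text{ and }i\in J_a.\tag{C.2}$$
It is *flat* if it has one group, its run starts at $i_0$, and (C.2) holds with all generations included in the sum.

The entries in (C.2) are below the cap $\delta n$, so they are true lengths.

**Lemma C.2 (Elimination).** *Suppose that, for every prompt, the profile has a schedule at $9/10$ or more of the positions of the last quarter. If the machine is layered, or if these schedules are flat, then the machine does not solve $\mathsf{PS}$.*

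*Proof.* In Parts 1–4, fix $j$, a profile and a schedule for it. Put $\chi(a)=(-1)^{\mathrm{Tr}\,a}$.

**Part 1: the invariant.** Let $F_i(P_{i+1})$ be the indicator that rows $i,\dots,t-2$ of the profile take the fixed values, with $F_{t-1}=1$. A generation is *live at $i$* if the run of its group ends at step $i$ or later. The live generations form an initial interval of $[\beta]$.

A *reader* is a deterministic adaptive procedure that queries a prefix and outputs a value in $\{-1,0,1\}$. Its costs are maxima over all answer strings, true or false.

Statement $\mathcal S(i)$ asserts that there are a spread $y\in\mathbb F^{M_{i-1}}$ and, for each value $z$ of $Z_i$, a reader $D_z$ of $P=P_{i+1}$, with three properties.

1. For uniform $z$ and $P$,
$$\Big|\mathbb E_{z,P}\big[F_i(P)\,\chi(\langle y^z,\mathbf v_i(P)\rangle)\,D_z(P)\big]\Big|\ge2^{-\delta M_{i-1}/20}.$$
2. Each $D_z$ queries only generations live at $i$, at total cost at most $4BM_{i+1}$.
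3. If $i=\min J_a+r$ lies in $J_a$, the queries of $D_z$ to $G_a$ cost at most $4BM_{i+1}/128^r$.

For $i=i_0$ the readers may also see $\Gamma(P)$. We show that $\mathcal S(i)$ implies $\mathcal S(i+1)$ at every step $i$.

**Part 2: shortening the prefix.** Write $P=P'Z$ with $P'=P_{i+2}$ and $Z=Z_{i+1}$. A *guess* $\eta$ consists of:

- values for $\Gamma(P)$ and $\Gamma(P')$;
- if $i\in J_a$ is not the last step of its run, strings of lengths $m_{i,g}$ for $\mathrm{app}_g(P',Z)$, for the generations summed in (C.2) (all generations in the flat case);
- if $i$ is the last step of $J_a$, a list $\tau$ of queries to $G_a$ with answers, of total cost at most $\delta M_i/400$.

Queries are prefix-free and fix their answer lengths, so there are fewer than $2^{1+\delta M_i/400}$ lists. Also $2\Lambda\le\delta M_i/200$. Hence there are at most $2^{\delta M_i/100}$ guesses.

Say that $P$ *fits* $\eta$ if row $i$ of the profile is the fixed one, the guessed carries and strings are correct, and every answer in $\tau$ is correct on $P$. This condition does not involve $z$.

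For each $z$, $\eta$ and $Z$ we define a reader $D_{z,\eta,Z}$ of $P'$. It uses the guessed carries throughout. It first obtains appended strings as follows.

- If $i$ is in no run, it applies (L) with the highest live generation, if there is one.
- If $i\in J_a$, it applies (L) with $g=\min G_a$ and takes from $\eta$ any strings listed there. The queries made by (L) avoid $G_a$.
- For a flat schedule it omits (L). During the run everything needed is in $\eta$, and afterwards no generation is live.

It then runs $D_z$. It answers each query by asking the same query of $P'$ and applying (R). There is one exception: at the last step of $J_a$, it answers queries to $G_a$ from $\tau$, and outputs $0$ unless their sequence is exactly the one in $\tau$. It also stops with output $0$ if a computation is undefined, or if (L) would violate its restrictions on cost or generations.

For all $z$ and $P$,
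$$F_i(P)D_z(P)=F_{i+1}(P')\sum_\eta\mathbf 1[P\text{ fits }\eta]\;D_{z,\eta,Z}(P').\tag{C.3}$$
If row $i$ is wrong, both sides vanish. Otherwise, fitting determines all of $\eta$ except $\tau$. For a fitting guess, the simulation follows the true execution for as long as its queries match $\tau$. So only the true list of $G_a$-queries and answers of $D_z$ can contribute, and it contributes $D_z(P)$. That list is among the guesses, because property 3 and (C.1) bound its cost by
$$4BKM_i/128^{h-1}\le\delta M_i/400.$$

**Part 3: removing the guess.** By (C.3) and property 1, some $\eta$ satisfies
$$\Big|\mathbb E_P\Big[F_{i+1}(P')\,\mathbf 1[P\text{ fits }\eta]\;\mathbb E_z\big[\chi(\langle y^z,\mathbf v_i\rangle)D_{z,\eta,Z}(P')\big]\Big]\Big|\ge2^{-\delta M_i(1/5120+1/100)}.$$
Apply Cauchy–Schwarz in $P$ and drop the indicator of fitting. This gives
$$\mathbb E_{z,z'}\,\mathbb E_P\Big[F_{i+1}(P')\,\chi(\langle y^z+y^{z'},\mathbf v_i\rangle)\,D_{z,\eta,Z}(P')\,D_{z',\eta,Z}(P')\Big]\ge2^{-\delta M_i/40}.$$
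By Lemma B.2(a), the pairs with $y^z+y^{z'}$ not spread contribute at most $2^{-\delta M_i/20}$. Since $M_i\ge40$, some pair has $y'=y^z+y^{z'}$ spread and inner expectation at least $2^{-\delta M_i/20}$.

Fix this pair and put $D'_Z=D_{z,\eta,Z}\,D_{z',\eta,Z}$. By (B.2), $\langle y',\mathbf v_i\rangle=\langle (y')^Z,\mathbf v_{i+1}\rangle$, so property 1 holds at $i+1$.

The cost of $D'_Z$ is at most
$$2(4BM_{i+1}+BM_{i+2})\le4BM_{i+2}.$$
It makes no query to a group whose run has ended. This gives property 2.

Inside a run, the cost of queries to its group at most doubles, whereas $M_{i+2}=256M_{i+1}$. At the start of a run, property 3 follows from property 2. So property 3 holds, and $\mathcal S(i+1)$ follows.

**Part 4: the end of the chain.** At $t-1$ no generation is live, and $t-1>i_0$, so each $D_z$ is a constant. By Lemma B.2, the left side of property 1 is at most
$$\Pr_z[y^z=0]\le2^{-\delta M_{t-1}/20}<2^{-\delta M_{t-2}/20}.$$
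Thus $\mathcal S(t-1)$ is false, and therefore $\mathcal S(i_0)$ is false.

**Part 5: the output.** Let $Y$ be the tokens after $P_{i_0}$ up to position $j$. Starting from the spread vector $(1)\in\mathbb F^{M_0}$ and iterating (B.2), $Y$ determines a vector $y\in\mathbb F^{M_{i_0-1}}$ with
$$v_0(j)=\langle y^{Z_{i_0}},\mathbf v_{i_0}\rangle.$$
It is spread except with probability $\sum_{i\ge1}2^{-M_i/20}<0.001$.

Fix $Y$ with $y$ spread. By (O) and (B.1), for each value $z$ of $Z_{i_0}$, the sign $(-1)^{\mathrm{output}}$ is computed by a reader of $P_{i_0+1}$ that sees the carry. Its cost is at most $3BM_{i_0+1}$, after truncating branches with false answers. All generations are live at $i_0$, so properties 2 and 3 hold.

Property 1 must therefore fail for every profile that has a schedule. Together these profiles contribute at most
$$2^{\delta\Lambda\log^2n}\cdot2^{-\delta M_{i_0-1}/20}<0.001$$
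to the correlation between the output and the answer.

Now average over $Y$ and $j$. Profiles without a schedule have probability at most $0.1$, so the correlation is at most $0.102$. Success probability $2/3$ would require correlation $1/3$. □

## D SCHEDULES

### D.1 Proof of Theorem 3.2

Uniformity and (B.1) give $m_{i,g}\le64K^2\nu_g\,\delta M_i$. So a set of generations of total volume at most $\theta=1/(12800K^2)$ meets the budget (C.2) at every step.

Form groups from generation $\beta$ downward, closing a group as soon as its volume exceeds $\theta$. Without its lowest member, each group has volume at most $\theta$. Every group but the last has $\sum\min\{1,\nu_g\}>\theta$. The number of groups is therefore at most
$$A=1+\theta^{-1}\sum_g\min\{1,\nu_g\}.$$

There are $t-1-i_0$ steps. If this is at least $Ah$, every profile that occurs has a schedule, and by Lemma C.2 the machine does not solve $\mathsf{PS}$. So $t-1-i_0<Ah$, and (C.1) gives the theorem. □

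### D.2 A maximal inequality

The next lemma is a discrete form of the Hardy–Littlewood inequality.

**Lemma D.1.** *Put nonnegative masses of average at most $1$ on a level-$l$ block $Q$, and let $0\le l'<l$ and $\mu>0$. Call $j\in Q$ calm if, for all $l'\le i<l$, the set $W_i(j)$ lies in $Q$ and has average mass at most $\mu$. Calmness depends only on $Q_{l'}(j)$. At least a fraction $1-2/\mu-1/K$ of $Q$ is calm.*

*Proof.* The block $Q_{l'}(j)$ determines $W_i(j)$ for all $i\ge l'$. If one of these sets leaves $Q$, then $j$ is among the first $|Q|/K$ positions.

Call a proper sub-block of $Q$ heavy if its average exceeds $\mu$. The maximal heavy blocks are disjoint, so their total length is at most $|Q|/\mu$. Every other position that is not calm lies in a heavy block or in the next block of the same level. It therefore lies in a maximal heavy block or in the next block of that level. There are at most $2|Q|/\mu$ such positions. □

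### D.3 Proof of Theorem 4.2

Put $\varepsilon=2^{-36}$ and fix a prompt. On average, a position of the last quarter appends at most $64\delta\varepsilon$ bits. Apply Lemma D.1 to this block, with that unit of mass, $l'=0$ and $\mu=32$. More than $9/10$ of the positions are calm.

At a calm position, (B.1) gives, for every step $i\le t-3$,
$$\sum_gm_{i,g}\le32\cdot64\delta\varepsilon\cdot2M_{i+2}=\delta M_i/256.$$
So if $i_0+h-1\le t-3$, these positions have flat schedules, and Lemma C.2 applies.

A machine that solves $\mathsf{PS}$ thus has $h>t-i_0-2\ge\frac18\log N-6$. By the definition of $h$,
$$\log(1+B/\delta)\ge\tfrac78\log N-77.\qquad\square$$

### D.4 Proof of Theorem 4.1

Fix a prompt $x$ and put $\theta'=1/(3200K^2)$. For a block $Q$, let $d_g(Q)$ be the number of bits that generation $g$ appends in $Q$, divided by $\theta'\delta|Q|$.

On the last quarter, $d_g\le64\nu_g(x)/\theta'$. Concavity gives $\varphi(ay)\le a\varphi(y)$ for $a\ge1$. So on that block
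$$1+\sum_g\varphi(d_g)\le\Psi^*:=1+64\Phi/\theta'.$$
Let $S=\lceil30\Psi^*\rceil$, and suppose that $t-2-i_0\ge2hS$. We construct a schedule for at least $9/10$ of the positions.

**The stages.** Draw $j$ uniformly from the last quarter. Put $l_r=t-2hr$. Stage $r=0,\dots,S-1$ owns the $2h$ steps $i$ with $l_{r+1}\le i+2<l_r$. Let $U_r$ be the set of generations not yet assigned, starting from $U_0=[\beta]$. It is always a final interval of $[\beta]$, determined by $Q=Q_{l_r}(j)$.

Let $G$ be the longest initial interval of $U_r$ with $\sum_{g\in G}d_g(Q)\le1$; it may be empty. Let $G^+$ be $G$ together with the next member of $U_r$, if there is one. Apply Lemma D.1 to the combined mass of $G$ on $Q$, with $l'=l_{r+1}$ and $\mu=8$. Given $Q$, the position is calm with probability at least $1/2$.

If $j$ is calm, assign $G$, if nonempty, to the upper $h$ steps of the stage. Assign the additional generation, as a group of its own, to the lower $h$ steps. Set $U_{r+1}=U_r\setminus G^+$. The budget (C.2) is vacuous for a singleton. It holds for $G$ because
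$$\sum_{g\in G}m_{i,g}\le8\theta'\delta\cdot2M_{i+2}=\delta M_i/200.$$
If $j$ is not calm, set $U_{r+1}=U_r$.

Higher generations always receive smaller steps. So we obtain a schedule whenever $U_S$ is empty.

**The potential.** Put
$$\Psi_r=\mathbf 1[U_r\ne\emptyset]+\sum_{g\in U_r}\varphi\big(d_g(Q_{l_r}(j))\big).$$
Condition on $Q$ and suppose $U_r\ne\emptyset$. The next block $Q'=Q_{l_{r+1}}(j)$ is a uniform sub-block of $Q$, so $\mathbb E\,d_g(Q')=d_g(Q)$. By Jensen's inequality, no term of the potential increases in expectation.

Take $g\in G^+$ and write $d=d_g(Q)$. Its term survives only if $j$ is not calm, an event of some probability $f\le1/2$. If $f>0$, the conditional mean of $d_g(Q')$ on this event is at most $d/f$. The expected new term is then at most
$$f\,\varphi(d/f)\le\tfrac12\varphi(2d),$$
because $f\varphi(d/f)$ is nondecreasing in $f$. The same bound is trivial for $f=0$. So the term falls in expectation by at least
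$$\varphi(d)-\tfrac12\varphi(2d)\ge(\ln2)\min\{d,\tfrac12\}.$$
This is an equality for $d\le1/2$, and it follows from monotonicity for $d\ge1/2$.

If $G\ne U_r$, then $\sum_{g\in G^+}d_g(Q)>1$, so the expected fall is at least $(\ln2)/2>1/3$. If $G=U_r$, the indicator falls by at least $1/2$ in expectation. Summing over the stages,
$$\frac S3\Pr[U_S\ne\emptyset]\le\frac13\sum_{r<S}\Pr[U_r\ne\emptyset]\le\Psi_0\le\Psi^*.$$
Hence $\Pr[U_S\ne\emptyset]\le1/10$.

This holds for every prompt, so Lemma C.2 applies. A layered machine that solves $\mathsf{PS}$ must therefore have $t-2-i_0<2hS$. Now (C.1) gives the theorem. □

## E PROOF OF THEOREM 3.1

Put $r=\lceil t/L\rceil$ and $t_\ell=\max\{t-\ell r,0\}$. We use $\lceil t/r\rceil\le L$ layers. After layer $\ell$, position $u$ holds $u$, its token and $v_{t_\ell}(u)$. This is true for $\ell=0$ because $v_t=1$.

Each sum in (2.1) has $16K=2^{12}$ terms. Unrolling at most $r$ levels expresses $v_{t_\ell}(u)$ through the tokens and the values $v_{t_{\ell-1}}$ of at most $H=2^{12r+1}$ earlier positions. These positions depend only on $u$ and $\ell$.

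We fetch each of them with one head, a variant of the retrieval head of Anonymous (2026, Lemma F.1). Let $p=16\delta+4\lceil\log n\rceil$. In that arithmetic, integers of absolute value below $2^p$ are exact, and the least positive number is $2^{-p}$.

Position $u'$ has key $(u',u'^2,1)$. Its value consists of the integer codes of $x_{u'}$ and $v_{t_{\ell-1}}(u')$. To fetch position $a$, use the query $(p+1)(2a,-1,-a^2)$; unused heads fetch $u$ itself. The score of $u'$ is $-(p+1)(u'-a)^2$. All these numbers are exact, since $(p+1)n^2<2^p$.

The target has weight $1$. Every other weight is at most $e^{-(p+1)}<2^{-p-1}$ and rounds to $0$. So each head returns its target exactly, and the token-wise map computes $v_{t_\ell}(u)$. The last layer outputs $\mathrm{Tr}\,v_0(u)$.

The first generation is determined by tokens and positions. Each later generation stores $\delta$ bits per position, so the cache is uniform and $\nu\le(L-1)/16$.

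Each layer has bandwidth $4H(4p+\lceil\log n\rceil+4)$. Since $n\ge2^{8t}$, we have $H\le2^{13}n^{3/(2L)}$, which gives the stated bound. □
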